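# The matrix-vector complexity of the Quadratic Programming SDP at moderate accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates of robustness to $\ell_\infty$ perturbations can be derived from upper bounds on a quadratic form over the cube. For this purpose Awasthi, Jain, Rawat and Vijayaraghavan solve the standard semidefinite relaxation within a factor $1+\delta$, for any symmetric $n\times n$ matrix with non-negative diagonal, using $O(n\log n/\delta^3)$ eigenvector computations. We study how far this guarantee can be improved by methods that access the matrix only through matrix-vector products.

Our first result is a lower bound. Let $n^{-1/10}\le\delta\le\delta_0$, where $\delta_0$ is a small constant. Then every randomized algorithm needs $\Omega(n^{1/3}/\delta^{5/3})$ products to find either a dual certificate or a primal solution within a factor $1+\delta$. The hard matrices are indefinite and have zero diagonal.

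Our second result is an algorithm that finds both solutions with $\tilde O(n^{1/3}/\delta^{5/3})$ products, when other computation is not counted. Hence both exponents are optimal in this range. We also show that estimating the value of the relaxation within a factor $\alpha\in[2,n]$ takes $(n/\alpha)^{1/3}$ products, up to logarithmic factors in $n$.

## 1 Introduction

A classifier that sees its input through a projection inherits an $\ell_\infty$ robustness guarantee from an $\ell_2$ guarantee, at a loss given by the $\infty\to2$ norm of the projection. Awasthi et al. [AJRV20] build a certification method on this observation, and so they need provable upper bounds on that norm. Their main theorem treats the more general problem of Quadratic Programming: given a symmetric $M\in\mathbb R^{n\times n}$ with $M_{ii}\ge0$ for all $i$, bound
$$\mathrm{QP}(M)=\max_{\|x\|_\infty\le1}x^\top Mx .$$
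The bound comes from the semidefinite program (SDP)
$$\mathrm{SDP}(M)=\max\{\langle M,X\rangle: X\succeq0,\ X_{ii}\le1\ \forall i\}=\min\Big\{\sum_iy_i:\ \mathrm{diag}(y)\succeq M,\ y\ge0\Big\}.\tag{1}$$
A feasible $X$ is a *primal solution* and a feasible $y$ is a *certificate*. We call either one *$\delta$-optimal* if its value is within a factor $1+\delta$ of $\mathrm{SDP}(M)$.

Theorem 3.1 of [AJRV20] finds a $\delta$-optimal pair in $O(n\log n/\delta^3)$ iterations of multiplicative weights. Each iteration computes a top eigenvector of a diagonal rescaling of $M$. When this is done by the power method or the Lanczos method, the algorithm touches $M$ only through products $v\mapsto Mv$.

In this work we ask how many such products are necessary. An algorithm may choose its vectors adaptively and at random, and it receives exact answers. It must succeed with probability $2/3$ on every input. Computation between products is free. The notation $\tilde O$ hides powers of $\log(2n/\delta)$.

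The question is specific to the kind of guarantee given in [AJRV20]. The error is relative to the optimum, and the only assumption on $M$ concerns its diagonal. The negative eigenvalues of $M$ can therefore be far larger than its positive ones, and the known nearly linear time solvers with additive error do not settle the matter (see Section 4).

**Our Contributions.** We prove the following for symmetric matrices with non-negative diagonal.

*A polynomial lower bound for certification:* For $n^{-1/10}\le\delta\le\delta_0$, finding a $\delta$-optimal certificate takes $\Omega(n^{1/3}/\delta^{5/3})$ products, and so does finding a $\delta$-optimal primal solution (Theorem 2.1). Our instances have zero diagonal. They are indefinite, so the bound does not apply to the special case of projection matrices.

*A matching algorithm:* For every $\delta\in(0,1]$, a $\delta$-optimal pair can be found with $\tilde O(n^{1/3}/\delta^{5/3})$ products (Theorem 3.2). We keep a multiplicative weights loop as in [AJRV20], but replace the eigenvector by a vector with bounded entries. This reduces the width from $n/\delta$ to a polylogarithm.

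*The cost of coarse estimates:* For $2\le\alpha\le n$, estimating $\mathrm{SDP}(M)$ within a factor $\alpha$ takes $\Omega((n/\alpha)^{1/3})$ products, and $\tilde O((n/\alpha)^{1/3})$ suffice. The lower bound also holds for $\mathrm{QP}(M)$, so a different relaxation cannot avoid it (Theorems 2.2 and 3.2).

## 2 Lower Bounds for Certification

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The diagonal part of a matrix $L$ is $\mathrm{Diag}(L)$.

**Description of the instance.** Let $G$ be a $d\times p$ standard Gaussian matrix and let $W=GG^\top/d$. When $p=d-k$, the kernel $\mathcal K$ of $W$ is a hidden subspace of dimension $k$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$.

Independently, let $U\in\mathbb R^{m\times d}$ be uniformly random subject to $U^\top U=mI$, with rows $u_1,\dots,u_m$. The algorithm may know $U$. For $v\in\mathbb R^m$ put $\hat v=U^\top v/m$ and $v^\perp=v-U\hat v$, so that
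$$\|v\|^2/m=\|\hat v\|^2+\|v^\perp\|^2/m .$$
We use the same notation, column by column, for matrices with $m$ rows. For parameters $\kappa,\beta\ge0$, define symmetric $m\times m$ matrices $A$ and $L$ by
$$v^\top Av=\|\hat v\|^2-\kappa\,\hat v^\top W\hat v-\frac\beta m\|v^\perp\|^2,\qquad v^\top Lv=9\kappa\|\hat v\|^2+\frac\beta m\|v^\perp\|^2.\tag{2}$$
The matrix $L$ is positive semidefinite (PSD) and does not depend on $W$. It satisfies $\mathrm{tr}\,L\le9\kappa d/m+\beta$, and $A+L\succeq0$ whenever $\|W\|\le9$.

The diagonal of $A$ may be very negative, so we replace each coordinate by $b$ copies. Here $b$ is a multiple of $4$, and $\mathbf 1,s,s'\in\{\pm1\}^b$ are pairwise orthogonal, with $\mathbf 1$ the all-ones vector. The instance is
$$M=\frac1{b^2}\Big(A\otimes\mathbf 1\mathbf 1^\top-(A+L)\otimes ss^\top+\mathrm{Diag}(L)\otimes I_b\Big),\tag{3}$$
padded with zeros to size $n\ge mb$. Its diagonal is zero. A product with $M$ can be simulated by two products with $W$.

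The exponents have the following informal explanation. The second term of $A$ forces a good solution to come from $\mathcal K$. A solution built from $k$ vectors of $\mathcal K$ has diagonal entries that fluctuate by about $1/\sqrt k$. When $\beta\approx\sqrt k$, the third term makes these fluctuations expensive to repair. Accuracy $\delta$ therefore calls for $k\approx\delta^{-2}$ kernel vectors, and finding them takes $\Omega(d)$ products. The spectral gap $\kappa(k/d)^2$ must exceed $\delta$, while the copying step can afford $\kappa d\approx n$. Together these give $d^3\approx n/\delta^5$.

**Theorem 2.1.** *There are absolute constants $c,\delta_0>0$ such that the following holds for $n^{-1/10}\le\delta\le\delta_0$. Suppose that an algorithm, on every symmetric $n\times n$ matrix with zero diagonal, outputs with probability $2/3$ either a $\delta$-optimal certificate or a $\delta$-optimal primal solution. Then it makes at least $c\,n^{1/3}/\delta^{5/3}$ products in the worst case. Moreover, for some such matrix every $\delta$-optimal primal solution has rank at least $c/\delta^2$.*

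The rank bound limits every method that adds one rank-one term per iteration, however that term is computed. For PSD inputs, in contrast, rank $O(1/\delta)$ is enough [BOV10].

With $\beta=0$, the same construction shows that even the value is hard to estimate. An *$\alpha$-estimate* of $z\ge0$ is a number in $[z,\alpha z]$.

**Theorem 2.2.** *Let $2\le\alpha\le n$. Suppose that an algorithm outputs an $\alpha$-estimate of $\mathrm{SDP}(M)$ with probability $2/3$ on every symmetric $n\times n$ matrix with zero diagonal. Then it makes $\Omega((n/\alpha)^{1/3})$ products in the worst case. The same holds for $\mathrm{QP}(M)$.*

Both theorems are proved in Appendix B.

## 3 Methods for Certification with Few Products

The algorithm has two ingredients. First, a non-negative diagonal implies $\|M\|_*\le2\,\mathrm{SDP}(M)$. A sketch with $\tilde O(r)$ products therefore determines $M$ up to spectral error $O(\mathrm{SDP}(M)/r)$, and we use it as a preconditioner. Second, we replace the top eigenvector by the output of the following oracle, which needs no assumption on the diagonal.

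**Proposition 3.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric and accessed through products. Suppose we know a symmetric $A_0$ and numbers $\nu\ge0$ and $a,\Delta>0$ with $\|A-A_0\|\le\nu$ and $\|A\|\le a$. Let $\ell\ge\ln(2+n+a/\Delta)$. There are a number $\rho=O(\ell^2)$ and a procedure $\mathrm{Oracle}(A,\Delta)$ that makes $\ell^{O(1)}\sqrt{1+n\nu/\Delta}$ products and, with probability at least $1-e^{-\ell}$, returns either*

*(a) a vector $w\ge0$ with $A\preceq\mathrm{diag}(w)$ and $\sum_iw_i\le\Delta$, or*

*(b) a vector $v\in[-1,1]^n$ with $v^\top Av\ge\Delta/\rho$.*

**Description of the algorithm.** Truncating an eigenvector does not give (b), because the large negative eigenvalues can destroy its value. The oracle instead passes a Gaussian vector through a convex program that penalizes large entries. It chooses the covariance of this vector by running matrix multiplicative weights on the *Jacobians* of the solution map. Gaussian integration by parts relates these Jacobians to the value of the solutions. If no solution has good value, the Hessians of the penalty give an improved certificate. The details are in Appendix C.

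The outer loop tests a guess $\lambda$ for the optimum.

> **Algorithm 1: Test$(\lambda,\epsilon)$**, for $\lambda>0$ and $\epsilon\in(0,1]$
>
> 1. Set $\pi=(1/n,\dots,1/n)$ and $S=0$.
> 2. Repeat $\lceil\rho\ln n/\epsilon^2\rceil$ times:
>    - Call $\mathrm{Oracle}(M-\lambda\,\mathrm{diag}(\pi),\ \epsilon\lambda)$.
>    - If it returns $w$, output the certificate $y=\lambda\pi+w$ and stop.
>    - If it returns $v$, set $S\leftarrow S+vv^\top$ and $\pi_i\leftarrow\pi_ie^{\epsilon v_i^2}$. Rescale $\pi$ to have sum $1$.
> 3. Output the primal solution $X=S/\max_iS_{ii}$.

**Theorem 3.2.** *Let $M\in\mathbb R^{n\times n}$ be symmetric with non-negative diagonal. Each of the following can be computed with probability at least $2/3$.*

*(a) For $\delta\in(0,1]$: a certificate and a primal solution whose values are within a factor $1+\delta$ of each other, using $\tilde O(n^{1/3}/\delta^{5/3})$ products.*

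*(b) For $2\le\alpha\le n$: a certificate of value at most $\alpha\,\mathrm{SDP}(M)$, using $(n/\alpha)^{1/3}\log^{O(1)}(2n)$ products.*

The theorem counts products only. Between products the algorithm solves explicit convex programs, and we make no claim about the time this takes.

## 4 Related Work

*Fast approximate SDP algorithms.* Klein and Lu [KL96] solved the Max-Cut SDP with $\tilde O(n)$ eigenvector computations for constant $\delta$. Arora, Hazan and Kale [AHK05] treated Quadratic Programming, and [AJRV20] improved their dependence on $n$. The running time stated in [AJRV20] corresponds to $\tilde O(n/\delta^4)$ products, which is the best dependence on $n$ that we know of for this guarantee. Arora and Kale [AK07] applied matrix multiplicative weights to such programs, and we use their regret bound. Lee and Padmanabhan [LP19] solve (1) in nearly linear time with additive error $\delta\sum_{i,j}|M_{ij}|$. This sum can be of order $n\cdot\mathrm{SDP}(M)$.

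Gaussian rounding [NRT99, CW04] already shows that one of the two outputs in Proposition 3.1 exists. Our task is to find it without first solving the SDP. The sketch is that of Halko, Martinsson and Tropp [HMT11], and trading outlying eigenvalues against iterations is a classical idea [AL86].

*Lower bounds for matrix-vector algorithms.* Polynomial lower bounds in terms of the spectral gap or the condition number are known for eigenvectors [SER18] and linear systems [BHSW20, DEM26]. The recursive structure of a Wishart matrix under adaptive queries is due to Braverman, Hazan, Simchowitz and Woodworth [BHSW20]. Zhang et al. [ZWZ+26] prove lower bounds for low rank approximation through overlap with the kernel of the same rectangular Wishart matrix that we use. Lemma A.4 is a version of these ideas, included for completeness.

The closest antecedent of the exponent $1/3$ is the work of Needell, Swartworth and Woodruff [NSW22]. They show that one-sided testing of positive semidefiniteness, at distance $\epsilon$ relative to the nuclear norm, takes about $\epsilon^{-1/3}$ products. Theorem 2.2 is an analogue for quadratic programs with two-sided error. Theorem 2.1 needs more: an embedding with zero diagonal in which every good solution, including a certificate consisting of a single vector, reveals $\Omega(\delta^{-2})$ hidden directions.

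## 5 Conclusion

Measured in matrix-vector products, the guarantee of [AJRV20] for Quadratic Programming can be improved to $\tilde O(n^{1/3}/\delta^{5/3})$. For $n^{-1/10}\le\delta\le\delta_0$, only logarithmic factors remain to be gained. We have not determined the complexity for smaller $\delta$, where the formula must eventually change because $n$ products reveal $M$. The dependence on $\delta$ also remains open when only the value is required. Our lower bounds do not cover algorithms that read individual entries of $M$.

## A Basic Propositions and Proofs

**Fact A.1.** *If $M$ is symmetric and $\mathrm{tr}\,M\ge0$, then $\|M\|_*\le2\,\mathrm{SDP}(M)$.*

*Proof.* The projection onto the positive eigenspace of $M$ is a primal solution, so the positive eigenvalues sum to at most $\mathrm{SDP}(M)$. Since $\mathrm{tr}\,M\ge0$, the absolute values of the negative eigenvalues have no larger a sum. ∎

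The next proposition shows that copying coordinates preserves additive errors.

**Proposition A.2.** *Let $L\succeq0$ and $A+L\succeq0$, and define $M$ by (3). Then $\mathrm{SDP}(M)=\mathrm{SDP}(A)+\mathrm{tr}\,L/b$ and $\mathrm{QP}(M)\ge\mathrm{QP}(A)$. A primal solution or certificate for $M$ with additive error $\epsilon$ can be converted, without access to $A$, into one for $A$ with additive error at most $\epsilon$.*

*Proof.* Padding coordinates can be discarded. Let $X$ be a primal solution for $M$, and let $X'$ be the $m\times m$ matrix of the averages of its $b\times b$ blocks. Then $X'$ is a primal solution for $A$. The three terms of (3) contribute $\langle A,X'\rangle$, at most $0$, and at most $\mathrm{tr}\,L/b$ to $\langle M,X\rangle$. Conversely, given $X'$, the matrix
$$X'\otimes\mathbf 1\mathbf 1^\top+(I-\mathrm{Diag}(X'))\otimes s's'^\top$$
is feasible and has value $\langle A,X'\rangle+\mathrm{tr}\,L/b$. This proves the formula for $\mathrm{SDP}(M)$ and the primal conversion.

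For every $v$,
$$(v\otimes\mathbf 1)^\top M(v\otimes\mathbf 1)=v^\top Av+\sum_iL_{ii}v_i^2/b .$$
This gives $\mathrm{QP}(M)\ge\mathrm{QP}(A)$. It also shows that if $y$ is a certificate for $M$, then $y'_i=\sum_jy_{ij}-L_{ii}/b$ satisfies $\mathrm{diag}(y')\succeq A$. Testing $\mathrm{diag}(y)\succeq M$ on $e_i\otimes s'$ gives $y'_i\ge0$. The value of $y'$ is that of $y$ minus $\mathrm{tr}\,L/b$. ∎

We use two standard estimates for a $q\times q'$ standard Gaussian matrix with $q\ge q'$.

- With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt{q'}+t$ of $\sqrt q$ [DS01].
- If $q'\ge2$ and $q-q'\ge2$, then $\mathbb E[1/\sigma_{\min}]\le e\sqrt q/(q-q')$ [HMT11, Proposition 10.2].

Together with Markov's inequality they give the following.

**Fact A.3.** *Let $d$ be sufficiently large, $3d/4\le p\le d+2$ and $k=|d-p|\ge2$. With probability at least $0.98$, all nonzero eigenvalues of $W$ lie in $[(k/(300d))^2,\,9]$.*

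**Lemma A.4.** *Let $d\ge8$. Consider an algorithm that makes $T$ products with $W$ and may use randomness independent of $W$.*

*(a) Let $p=d-k$ with $1\le k\le d/4$. If the algorithm outputs an orthogonal projection $P$ of rank at most $j$, and $T+j\le d/2$, then $\mathbb E\,\mathrm{tr}(P\Pi)\le2k(T+j)/d$.*

*(b) If $T\le d/500$, the laws of the transcript for $p=d-2$ and for $p=d+2$ are at total variation distance at most $0.1$.*

*Proof.* Fix the independent randomness. By Gram–Schmidt we may assume that the queries $q_1,q_2,\dots$ are orthonormal.

Take a basis in which $q_1=e_1$. Let $g^\top$ be the first row of $G$, and let $G'$ consist of the other rows. Put $\chi=\|g\|$, $z=G'g/\chi$ and $f_1=(\chi,z)$. Then
$$GG^\top=f_1f_1^\top+\big(0\oplus G'(I-gg^\top/\chi^2)G'^\top\big).$$
The first answer is equivalent to $(\chi,z)$. Here $\chi^2$ is chi-squared with $p$ degrees of freedom, $z$ is standard Gaussian, and the last matrix is Wishart with $p-1$ degrees of freedom. These three objects are independent.

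By induction, after $t$ queries we have $GG^\top=\sum_{i\le t}f_if_i^\top+W_t$, where the transcript determines the $f_i$. Conditionally on the transcript, $W_t$ is Wishart on $\{q_1,\dots,q_t\}^\perp$ with $p-t$ degrees of freedom.

(a) All the summands are PSD, so
$$\mathcal K\subseteq\ker W_t=\mathrm{span}(q_1,\dots,q_t)\oplus\mathcal K_t .$$
Conditionally on the transcript, $\mathcal K_t$ is a uniform $k$-dimensional subspace of $\{q_1,\dots,q_t\}^\perp$. Hence $\mathbb E\|\Pi q_{t+1}\|^2\le k/(d-t)\le2k/d$. Add $j$ queries so that the span of all queries contains the range of $P$. Then $\mathrm{tr}(P\Pi)\le\sum_{t\le T+j}\|\Pi q_t\|^2$, which proves the claim.

(b) The transcript is a function of the independent pairs $(\chi,z)$ from the $T$ steps. Neither this function nor the laws of the vectors $z$ depend on $p$. The density ratio of the chi-squared laws with $h+4$ and $h$ degrees of freedom is $x^2/(h(h+2))$. Its second moment under the latter law is
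$$\frac{(h+4)(h+6)}{h(h+2)}\le e^{8/h}.$$
In each step $h\ge d/2$. So the total variation distance is at most $\frac12\sqrt{e^{16T/d}-1}\le0.1$. ∎

## B Analysis of the Hard Instances

### B.1 The random embedding

We write $\mathrm{avg}_i$ for the average over $i\in[m]$, and $x_+=\max(x,0)$.

**Lemma B.1.** *There are absolute constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $d\le m$ and $\xi=C_1\sqrt{d/m}$. With probability at least $0.99$, both statements below hold.*

*(i) Every PSD matrix $\Sigma$ with $\mathrm{tr}\,\Sigma\le1$ satisfies*
$$c_1\|\Sigma\|_F\le3\,\mathrm{avg}_i\Big(\sqrt{u_i^\top\Sigma u_i}-1\Big)_++(1-\mathrm{tr}\,\Sigma)+\xi .$$

*(ii) Every orthogonal projection $P$ of rank $j\ge1$ satisfies $\mathrm{avg}_i(\|Pu_i\|/\sqrt j-1)^2\le2/j+\xi$.*

*Proof.* Write $U=\sqrt m\,\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is standard Gaussian with rows $g_i$. By the singular value estimate above, $\|U-\Gamma\|\le5\sqrt d$ with probability at least $0.999$. In that case
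$$\mathrm{avg}_i\|Ru_i-Rg_i\|\le5\sqrt{d/m}\quad\text{for every $d\times d$ matrix $R$ with }\|R\|_F\le1 .$$

Let $\phi$ be $4$-Lipschitz with $\phi(0)=0$. Let $g,z$ be standard Gaussian vectors and let $\epsilon_i$ be random signs. We use symmetrization, followed by two applications of the contraction inequality [LT91, Theorem 4.12]. The latter says that composing a class with a $1$-Lipschitz function vanishing at $0$ increases its absolute Rademacher average by a factor of at most $2$. This gives
$$\begin{aligned}
\mathbb E\sup_{\|R\|_F\le1}\big|\mathrm{avg}_i\,\phi(\|Rg_i\|)-\mathbb E\phi(\|Rg\|)\big|
&\le16\,\mathbb E\sup_{\|R\|_F\le1}\big|\mathrm{avg}_i\,\epsilon_i\|Rg_i\|\big|\\
&\le16\sqrt{\pi/2}\;\mathbb E\sup_{\|x\|\le1}\big|\mathrm{avg}_i\,\epsilon_i|\langle x,g_i\rangle|\big|\\
&\le32\sqrt{\pi/2}\,\sqrt{d/m}.
\end{aligned}$$
The middle step uses $\|Rg_i\|=\sqrt{\pi/2}\,\mathbb E_z|\langle R^\top z,g_i\rangle|$ and $\mathbb E\|R^\top z\|\le1$.

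Apply this to $\phi_1(t)=\min\{(t^2-1)_+,3\}$ and to $\phi_2(t)=t$. For large $C_1$, Markov's inequality shows that with probability at least $0.99$,
$$\big|\mathrm{avg}_i\,\phi(\|Ru_i\|)-\mathbb E\phi(\|Rg\|)\big|\le\xi/2\quad\text{for }\phi\in\{\phi_1,\phi_2\}\text{ and all }\|R\|_F\le1.\tag{4}$$

(i) Take $R=\Sigma^{1/2}$ and $f=g^\top\Sigma g-\mathrm{tr}\,\Sigma$. Then $\mathbb Ef=0$, $\mathbb Ef^2=2\|\Sigma\|_F^2$ and $\mathbb Ef^4\le60\|\Sigma\|_F^4$. Hölder's inequality gives $\mathbb Ef_+=\frac12\mathbb E|f|=\Omega(\|\Sigma\|_F)$. By the Paley–Zygmund inequality, $f=\Omega(\|\Sigma\|_F)$ with probability $\Omega(1)$. Since $\|\Sigma\|_F\le1$, we get $\mathbb E\min\{f_+,3\}\ge c_1\|\Sigma\|_F$. Therefore
$$\mathbb E\phi_1(\|Rg\|)\ge c_1\|\Sigma\|_F-(1-\mathrm{tr}\,\Sigma).$$
Now use (4) and the bound $\phi_1(t)\le3(t-1)_+$ for $t\ge0$.

(ii) Put $t_i=\|Pu_i\|/\sqrt j$ and $t=\|Pg\|/\sqrt j$. We have $\mathrm{avg}_i\,t_i^2=\mathbb Et^2=1$. So (4) gives
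$$\mathrm{avg}_i(t_i-1)^2=2-2\,\mathrm{avg}_i\,t_i\le\mathbb E(t-1)^2+\xi\le\mathbb E(t^2-1)^2+\xi=2/j+\xi.\qquad∎$$

### B.2 Near-optimal solutions reveal the kernel

For an even integer $k$, set
$$\gamma=\frac{c_1}{40\sqrt k},\qquad\beta=b=4\lceil8/\gamma\rceil,\qquad j^*=\lceil12\beta/\gamma\rceil,\qquad\epsilon_0=\frac{3000\beta}k,$$
$$m=\lfloor n/b\rfloor,\qquad d=\Big\lfloor\frac{k\,m^{1/3}}{2000}\Big\rfloor,\qquad p=d-k,\qquad\kappa=\frac{\beta m}d .$$
Thus $\gamma,\epsilon_0=\Theta(k^{-1/2})$, $\beta=\Theta(\sqrt k)$ and $j^*=\Theta(k)$. Also $\beta\ge32/\gamma$, $\gamma\le\beta/k$ and $j^*\ge\max\{4k,\beta\}$.

We assume $k\ge k_0$ and $n\ge C_0k^5$ for sufficiently large absolute constants $k_0$ and $C_0$. Then $\epsilon_0\le1/4$ and $d=\Theta(n^{1/3}k^{5/6})$. Since $\xi=O(\sqrt k\,m^{-1/3})$, we have $\xi\le1/j^*$. The ratio $j^*/d=O(m^{-1/3})$ is below any constant that we need.

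We work on the events of Fact A.3 and Lemma B.1. On these events $\|W\|\le9$, and $\kappa(k/(300d))^2\ge4\epsilon_0$ by the choice of $d$. Hence
$$\kappa W\succeq4\epsilon_0(I-\Pi),\tag{5}$$
$$\mathrm{avg}_i\big(\|Pu_i\|/\sqrt j-1\big)^2\le3/j\quad\text{for every projection $P$ of rank }j\in[1,j^*].\tag{6}$$

**Lemma B.2.** *Outside a further event of probability at most $0.01$, we have $\mathrm{SDP}(A)\ge1-\epsilon_0+\gamma$.*

*Proof.* Let $V$ have the unit rows $\Pi u_i/\|\Pi u_i\|$, and let $Z=V-U\Pi/\sqrt k$. By (6), $\|Z\|_F^2/m\le3/k$. Moreover $V^\perp=Z^\perp$ and $(I-\Pi)\hat V=(I-\Pi)\hat Z$.

Condition on $W$ and $U\Pi$, which determine $Z$. Then $U(I-\Pi)U^\top/m$ projects onto a uniform $(d-k)$-dimensional subspace of a fixed $(m-k)$-dimensional space. So $\|(I-\Pi)\hat Z\|_F^2$ has conditional mean at most $(d/m)\|Z\|_F^2/m$. With probability at least $0.99$ it is at most $100$ times this bound. In that case
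$$1-\langle A,VV^\top\rangle=(1+\beta)\frac{\|V^\perp\|_F^2}m+\kappa\,\mathrm{tr}(\hat V^\top W\hat V)\le\frac{3(1+\beta)}k+\frac{2700\,\kappa d}{mk}\le\frac{2706\beta}k\le\epsilon_0-\gamma.\qquad∎$$

Call the instance *good* if all three events hold. This has probability at least $0.96$.

**Lemma B.3.** *On a good instance, let $X$ be a primal solution for $A$ of value $1-\epsilon\ge1-\epsilon_0$. Then $\epsilon\ge2\gamma$ and $\mathrm{rank}\,X=\Omega(k)$. Moreover, the projection $P$ onto the top $j^*$ eigenvectors of $\Sigma=U^\top XU/m^2$ satisfies $\mathrm{tr}(P\Pi)=\Omega(k)$.*

*Proof.* Write $X=VV^\top$, where the rows of $V$ have norm at most $1$. Then $\Sigma=\hat V\hat V^\top$ and $\mathrm{tr}\,\Sigma\le1$. By (2),
$$\epsilon=(1-\mathrm{tr}\,\Sigma)+\kappa\,\mathrm{tr}(W\Sigma)+\beta\|V^\perp\|_F^2/m,$$
and all three terms are non-negative. Hence $\mathrm{tr}\,\Sigma\ge3/4$, and (5) gives $\mathrm{tr}(\Sigma(I-\Pi))\le1/4$. It follows that $\mathrm{tr}(\Sigma\Pi)\ge1/2$, and so $\|\Sigma\|_F\ge1/(2\sqrt k)$.

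Row $i$ of $U\hat V=V-V^\perp$ has norm $\sqrt{u_i^\top\Sigma u_i}$. This exceeds $1$ by at most the norm of row $i$ of $V^\perp$. Lemma B.1(i) therefore gives
$$20\gamma=\frac{c_1}{2\sqrt k}\le c_1\|\Sigma\|_F\le3\sqrt{\epsilon/\beta}+\epsilon+\xi\le4\epsilon+\frac2\beta\le4\epsilon+\gamma .$$
Thus $\epsilon\ge2\gamma$ and $\|\Sigma\|_F=O(1/\sqrt k)$. Consequently
$$\mathrm{rank}\,X\ge\mathrm{rank}\,\Sigma\ge(\mathrm{tr}\,\Sigma)^2/\|\Sigma\|_F^2=\Omega(k).$$

The eigenvalues of $\Sigma$ outside the top $j^*\ge4k$ are at most $1/(4k)$. They contribute at most $1/4$ to $\mathrm{tr}(\Sigma\Pi)$. So
$$\tfrac14\le\langle\Sigma,P\Pi P\rangle\le\|\Sigma\|_F\sqrt{\mathrm{tr}(P\Pi)},$$
which proves the last claim. ∎

Lemmas B.2 and B.3 show that on a good instance
$$1-\epsilon_0+\gamma\le\mathrm{SDP}(A)\le1-2\gamma.\tag{7}$$

We turn to certificates. Their entries can be very uneven, so we cap them smoothly before extracting a subspace.

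**Lemma B.4.** *On a good instance, let $y$ be a certificate for $A$ with $\sum_iy_i\le1-\gamma$. Put*
$$h_i=my_i,\qquad\tilde h_i=\frac{\beta h_i}{\beta+h_i},\qquad Q=\mathrm{avg}_i\,\tilde h_iu_iu_i^\top .$$
*Then the projection $P$ onto the top $j^*$ eigenvectors of $Q$ satisfies $\mathrm{tr}(P\Pi)=\Omega(k)$.*

*Proof.* We have $0\preceq Q\prec\beta I$. Let $\varphi(t)=t/(1-t/\beta)$, which is increasing on $[0,\beta)$.

We first show that $\varphi(Q)$ is large on $\mathcal K$. For $x\in\mathcal K$, define
$$z=(I-Q/\beta)^{-1}x,\qquad v_i=\frac\beta{\beta+h_i}\langle u_i,z\rangle=(1-\tilde h_i/\beta)\langle u_i,z\rangle .$$
Then $\hat v=(I-Q/\beta)z=x$. Since $Wx=0$, the inequality $v^\top\mathrm{diag}(y)v\ge v^\top Av$ reads
$$\mathrm{avg}_i(h_i+\beta)v_i^2\ge(1+\beta)\|x\|^2 .$$
The left side equals $\beta\,\mathrm{avg}_i\,v_i\langle u_i,z\rangle=\beta\langle x,z\rangle$. As $\beta(I-Q/\beta)^{-1}-\beta I=\varphi(Q)$, we obtain
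$$x^\top\varphi(Q)x\ge\|x\|^2\quad\text{for all }x\in\mathcal K.\tag{8}$$

Next we bound the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Q$. For $j\le j^*$, let $P_j$ project onto the top $j$ eigenvectors and put $t_i=\|P_ju_i\|/\sqrt j$. We have
$$\tilde h_it_i^2=\min_\theta\{h_i\theta^2+\beta(t_i-\theta)^2\}\le h_i+\beta(t_i-1)^2 .$$
Averaging and using (6),
$$\lambda_j\le\mathrm{tr}(P_jQ)/j=\mathrm{avg}_i\,\tilde h_it_i^2\le1-\gamma+3\beta/j .$$
For $0\le t\le2$ we have $\varphi(t)\le t+8/\beta\le t+\gamma/4$. Hence $\varphi(\lambda_{k/2})\le1+6\beta/k$ and $\varphi(\lambda_{j^*})\le1-\gamma/2$.

The space $\mathcal K\cap\ker P_{k/2}$ has dimension at least $k/2$. For a unit vector $x$ in it, (8) gives
$$1\le(1+6\beta/k)\|Px\|^2+(1-\gamma/2)(1-\|Px\|^2).$$
So $\|Px\|^2\ge\gamma/(\gamma+12\beta/k)=\Omega(1)$. Summing over an orthonormal basis of this space proves the lemma. ∎

**Proof of Theorem 2.1.** Let $k$ be the largest even integer not exceeding $c_2\delta^{-2}$. For a small constant $c_2$ we have $11\delta\le\gamma$ and $C_0k^5\le\delta^{-10}\le n$. For a small constant $\delta_0$ we also have $k\ge k_0$.

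On a good instance $\mathrm{tr}\,L/b\le10$, so $\mathrm{SDP}(M)\le11$. By Proposition A.2, a $\delta$-optimal solution for $M$ yields a solution for $A$ with additive error at most $\gamma$. By (7), this solution satisfies the hypothesis of Lemma B.3 or of Lemma B.4.

Suppose the algorithm makes $T$ products with $M$. We simulate it with $2T$ products with $W$, and compute the projection $P$ of the relevant lemma from its output and $U$. If the construction is undefined we take $P=0$. With probability at least $2/3-0.04$, the instance is good and the algorithm succeeds. Hence $\mathbb E\,\mathrm{tr}(P\Pi)\ge c_3k$, for a constant $c_3>0$ that does not depend on $k_0$ or $C_0$.

By Lemma A.4(a), either $2T+j^*>d/2$ or $2T+j^*\ge c_3d/2$. Since $j^*/d$ is small,
$$T=\Omega(d)=\Omega(n^{1/3}k^{5/6})=\Omega(n^{1/3}/\delta^{5/3}).$$
Averaging blocks does not increase rank, so the rank statement follows from Lemma B.3 on any good instance. ∎

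### B.3 Estimating the value

**Proof of Theorem 2.2.** Take $b=4$, $m=\lfloor n/4\rfloor$, $\beta=0$, $d=\lfloor c(n/\alpha)^{1/3}\rfloor$ and $\kappa=(150d)^2$. Choose $c$ small enough that $\kappa d/m\le10^{-4}/\alpha$. At least one product is always needed, so we may assume that $d$ exceeds a large constant.

Suppose $p=d+2$. With probability at least $0.98$, Fact A.3 gives $\kappa W\succeq I$ and $\|W\|\le9$. Then $A\preceq0$, and Proposition A.2 gives
$$\mathrm{QP}(M)\le\mathrm{SDP}(M)=\mathrm{tr}\,L/4<1/(8\alpha).$$

Suppose $p=d-2$. Choose a unit vector $x\in\mathcal K$ as a function of $W$, and let $v=\mathrm{sign}(Ux)$. The vector $Ux$ is uniform on the sphere of radius $\sqrt m$, so $\langle\hat v,x\rangle=\mathrm{avg}_i|\langle u_i,x\rangle|$ tends to $\sqrt{2/\pi}$ in probability. For large $m$ it is at least $1/2$ with probability $0.99$.

As in Lemma B.2, conditioning on $W$ and $Ux$ shows that $\mathbb E\|(I-xx^\top)\hat v\|^2\le d/m$. So with probability at least $0.96$ we have $\|W\|\le9$ and
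$$\mathrm{SDP}(M)\ge\mathrm{QP}(M)\ge v^\top Av\ge\tfrac14-900\,\kappa d/m\ge\tfrac18 .$$

The algorithm therefore outputs at least $1/8$ with probability above $0.62$ when $p=d-2$, and with probability below $0.36$ when $p=d+2$. By Lemma A.4(b), it makes more than $d/1000$ products with $M$. ∎

## C Analysis of the Algorithm

### C.1 A preconditioned convex program

**Lemma C.1.** *Let $H\succeq I$ be accessed through products, and let a known symmetric $H_0$ satisfy $\|H-H_0\|\le\theta$. Let $\psi\ge0$ be a known smooth convex function with $\psi(0)=0$. Define*
$$x(u)=\arg\min_xF(x),\qquad F(x)=\tfrac12x^\top Hx+\psi(x)-\langle u,x\rangle .$$
*For $0<\zeta<1/2$, one can compute $x(u)$ to error $\zeta\|u\|$ with $O\big(\sqrt{1+\theta}\,\log(1/\zeta)\big)$ products.*

*Proof.* The known matrix $H_1=H_0+\theta I$ satisfies $H\preceq H_1\preceq(1+2\theta)H$. In the inner product defined by $H_1$, the function $\frac12x^\top Hx$ is $1$-smooth and $(1+2\theta)^{-1}$-strongly convex. Started at $0$, the accelerated proximal gradient method [Bec17, Theorem 10.42] therefore achieves
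$$F(x_t)-\min F\le2\big(1-(1+2\theta)^{-1/2}\big)^t\big(F(0)-\min F\big).$$
Each step needs one product with $H$, since the proximal step involves only $H_1$, $\psi$ and $u$. Finally, $F(0)-\min F\le\|u\|^2/2$ and $F(x)-\min F\ge\|x-x(u)\|^2/2$. ∎

### C.2 The oracle

**Proof of Proposition 3.1.** We may assume $\nu\le a$, since otherwise we can take $A_0=0$ and $\nu=a$. The procedure maintains a vector $w$, with sum $\omega$, such that
$$A\preceq\mathrm{diag}(w)\qquad\text{and}\qquad w_i\ge\omega/(8n)\ \text{ for all }i.$$
It starts from $w=(a,\dots,a)$ and returns $w$ as soon as $\omega\le\Delta$. While $\omega>\Delta$ it runs the phase below. We show that a phase either returns a vector as in (b) or reduces $\omega$ to at most $3\omega/4$. There are then $O(\ell)$ phases.

Put
$$\mu_i=w_i/\omega,\qquad B=\mathrm{diag}(w)^{-1/2}A\,\mathrm{diag}(w)^{-1/2},\qquad H=2I-B\succeq I,$$
$$\psi(x)=\frac18\sum_i\mu_i\Big(\cosh\frac{x_i}{\sqrt{\mu_i}}-1\Big),\qquad D(x)=\nabla^2\psi(x)=\frac18\,\mathrm{diag}\Big(\cosh\frac{x_i}{\sqrt{\mu_i}}\Big).$$
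Let $x(u)$ be as in Lemma C.1. Fix $\eta=0.01$, $R=\lceil C\ell\rceil$ and $\zeta=e^{-C\ell}$, where $C$ is a large constant.

> **Algorithm 2: One phase of the oracle**
>
> 1. For $t=1,\dots,R$, with $Y_t=\exp\big(\eta\sum_{t'<t}J_{t'}\big)$:
>    - Compute an estimate $\tau_t>0$ of $\mathrm{tr}\,Y_t$ within a factor $2$.
>    - Draw a standard Gaussian $g_t$, and let $u_t=Y_t^{1/2}g_t/(4\sqrt{\tau_t})$.
>    - Compute $\tilde x_t$ within distance $\zeta$ of $x(u_t)$. Let $D_t=D(\tilde x_t)$ and $J_t=(H+D_t)^{-1}$.
> 2. If $\tilde x_t^\top B\tilde x_t\ge10^{-3}$ for some $t$, set $\tilde v_i=\tilde x_{t,i}/\sqrt{\mu_i}$ and return $v=\tilde v/\|\tilde v\|_\infty$.
> 3. Otherwise let $\bar D=\frac1R\sum_tD_t$, and replace $w_i$ by $w'_i=w_i(\frac13+\bar D_{ii})+\omega/(8n)$.

The objects $J_t$, $Y_t$ and $u_t$ are defined exactly but are never formed. Only $\tau_t$, $\tilde x_t$ and $D_t$ are stored, so errors do not accumulate from one round to the next.

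*Number of products.* Since $w_i>\Delta/(8n)$, we know $H$ up to spectral error $\theta=8n\nu/\Delta$. Lemma C.1 with the penalty $\frac12x^\top D_tx$ applies $J_t$ to a vector approximately.

The exponent of $Y_t^{1/2}$ has norm at most $R$. Evaluating its Taylor series with approximate products amplifies their relative error by at most $e^{2R}$. Thus, for any constant $C'$, degree $O(\ell)$ and accuracy $e^{-O(\ell)}$ give $Y_t^{1/2}g$ to error $e^{-C'\ell}\|g\|$.

For $\tau_t$ we average $O(\ell)$ independent samples of $\|Y_t^{1/2}g\|^2$. By Bernstein's inequality, this fails with probability at most $e^{-C\ell}$. The map $x(\cdot)$ is $1$-Lipschitz, so one more use of Lemma C.1 gives $\tilde x_t$. Here we may assume that all Gaussian vectors drawn have norm at most $e^{C\ell}$. A phase therefore makes $\ell^{O(1)}\sqrt{1+\theta}$ products.

*Properties of the solution map.* Write $x=x(u)$. The optimality condition is $u=Hx+\nabla\psi(x)$. So $x(\cdot)$ is smooth, with Jacobian
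$$J(u)=(H+D(x))^{-1},\qquad0\preceq J(u)\preceq I .$$
Since $\langle x,\nabla\psi(x)\rangle\ge0$, we have $\langle u,x\rangle\ge x^\top Hx\ge\|x\|^2$. This implies $\|x\|\le\|u\|$ and $0\le\langle u,x\rangle\le\|u\|^2$. It also implies
$$x^\top Bx\ge2\|x\|^2-\langle u,x\rangle\ge\langle u,x\rangle-\tfrac12\|u\|^2.\tag{9}$$
From $F(x)\le F(0)=0$ we get $\psi(x)\le\|u\|^2/2$. Therefore
$$\sum_i\mu_iD(x)_{ii}=\tfrac18+\psi(x)\le\tfrac18+\tfrac12\|u\|^2.\tag{10}$$

*Integration by parts.* Let $X_t=Y_t/\mathrm{tr}\,Y_t$, $\sigma_t^2=\mathrm{tr}\,Y_t/(16\tau_t)$ and $x_t=x(u_t)$. Conditionally on everything before $g_t$ is drawn, $u_t\sim N(0,\sigma_t^2X_t)$. Gaussian integration by parts (Stein's lemma) gives $\mathbb E\langle u_t,x_t\rangle=\sigma_t^2\,\mathbb E\langle X_t,J(u_t)\rangle$. Hence
$$\Xi_t=\frac{\langle u_t,x_t\rangle-\frac12\|u_t\|^2}{\sigma_t^2}-\Big(\langle X_t,J(u_t)\rangle-\frac12\Big)$$
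is a martingale difference sequence, and $|\Xi_t|\le\frac12(g_t^\top X_tg_t+1)$.

By Jensen's inequality, $e^{g_t^\top X_tg_t/4}$ has conditional mean at most $\sqrt2$. So $e^{|\Xi_t|/2}$ has conditional mean at most $2$. The exponential moment method now shows that, with probability $1-e^{-\Omega(R)}$,
$$\frac1R\sum_t\Xi_t\ge-0.01\qquad\text{and}\qquad\frac1R\sum_tg_t^\top X_tg_t\le2.\tag{11}$$
Assume (11), and assume that the trace estimates succeed, so that $\sigma_t^2\in[\frac1{32},\frac18]$. Then $\frac1R\sum_t\|u_t\|^2\le\frac14$. For large $C$, the total failure probability over all phases is at most $e^{-\ell}$.

We have $\mu_i\ge1/(8n)$, $\|B\|\le8na/\Delta$ and $\|x_t\|\le\sqrt R$. The choice of $\zeta$ therefore ensures that each diagonal entry of $D_t$ is within a factor $1.01$ of that of $D(x_t)$, and that $|\tilde x_t^\top B\tilde x_t-x_t^\top Bx_t|\le10^{-4}$. In particular, (10) gives
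$$\sum_i\mu_i\bar D_{ii}\le0.26.\tag{12}$$

*If the phase returns a vector.* By (12), $\frac18\mu_i\cosh\tilde v_i\le0.26R$ for each $i$. So $\|\tilde v\|_\infty\le\ln(34nR)$. Since $\tilde v^\top A\tilde v=\omega\,\tilde x_t^\top B\tilde x_t\ge\Delta/1000$, outcome (b) holds with $\rho=1000\ln^2(34nR)=O(\ell^2)$.

*If the phase updates the weights.* We claim that $\bar J=\frac1R\sum_tJ_t\preceq\frac35I$. The Golden–Thompson inequality and $e^{\eta J_t}\preceq I+(e^\eta-1)J_t$ give
$$\mathrm{tr}\,Y_{t+1}\le\mathrm{tr}\,Y_t\cdot\exp\big((e^\eta-1)\langle X_t,J_t\rangle\big).$$
Multiplying over $t$ gives the regret bound of [AK07], which holds for every outcome of the randomness:
$$\eta R\,\lambda_{\max}(\bar J)\le\ln n+(e^\eta-1)\sum_t\langle X_t,J_t\rangle .$$

Suppose the claim is false. As $R\ge10^4\ln n$, the average of $\langle X_t,J_t\rangle$ is then at least $0.58$. Since $J_t\preceq1.01\,J(u_t)$, the average of $\langle X_t,J(u_t)\rangle$ is at least $0.57$. By (9) and (11), some $t$ has $x_t^\top Bx_t\ge0.06\,\sigma_t^2>0.0018$. The phase would then have returned a vector. This proves the claim.

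The matrix inverse is operator convex, so $(H+\bar D)^{-1}\preceq\bar J\preceq\frac35I$. This means $B\preceq\frac13I+\bar D$, and hence $A\preceq\mathrm{diag}(w')$. By (12),
$$\omega'=\sum_iw_i'\le\big(\tfrac13+0.26+\tfrac18\big)\omega\le\tfrac34\omega .$$
Also $w'_i\ge\omega/(8n)\ge\omega'/(8n)$. Both invariants are preserved. ∎

### C.3 The outer loop

**Lemma C.2.** *If all oracle calls succeed, Test$(\lambda,\epsilon)$ outputs either a certificate of value at most $(1+\epsilon)\lambda$ or a primal solution of value at least $\lambda/(1+\epsilon)$.*

*Proof.* The case of a certificate is immediate. Otherwise, let $v^{(t)}$ and $\pi^{(t)}$ be the vector and the weights in round $t$, and put $\Phi=\sum_t\sum_i\pi^{(t)}_i(v^{(t)}_i)^2$. Summing the guarantee of the oracle over all rounds gives
$$\langle M,S\rangle\ge\lambda\big(\Phi+(\ln n)/\epsilon\big).$$
For $z\in[0,1]$ we have $e^{\epsilon z}\le1+\epsilon(1+\epsilon)z$, so $\frac1n\sum_ie^{\epsilon S_{ii}}\le e^{\epsilon(1+\epsilon)\Phi}$. Hence
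$$\max_iS_{ii}\le(1+\epsilon)\Phi+(\ln n)/\epsilon .$$
Dividing the two bounds proves the lemma. ∎

**Proof of Theorem 3.2.** Write $\mathrm{OPT}=\mathrm{SDP}(M)$, and fix an integer $r\ge2$. If $2r>n$, we read all of $M$ with $n$ products. So assume $2r\le n$.

*The sketch.* Let $P$ project onto the range of $M\Gamma$, where $\Gamma$ is an $n\times2r$ standard Gaussian matrix. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $M$, then [HMT11, Theorem 10.6] gives
$$\mathbb E\|(I-P)M\|\le\Big(1+\sqrt{\tfrac r{r-1}}\Big)\sigma_{r+1}+e\sqrt{\tfrac2r}\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}\le\frac{7\|M\|_*}r .$$
Put $N=(I-P)M(I-P)$. After $2r$ more products we know $M_0=M-N=PM+MP-PMP$.

For a standard Gaussian $g$ and a suitable $q=O(\log n)$, the number $\nu=\sqrt2\,\|N^qg\|^{1/q}$ lies in $[\|N\|,2\|N\|]$ with probability at least $0.99$. By Fact A.1 and Markov's inequality, with probability at least $0.89$ we have
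$$\|M-M_0\|\le\nu\le280\,\mathrm{OPT}/r,\qquad\|M\|\le a_0:=\|M_0\|+\nu\le4\|M\|\le8\,\mathrm{OPT}.\tag{13}$$
If $a_0=0$, then $M=0$ and we are done.

In each oracle call we use $A_0=M_0-\lambda\,\mathrm{diag}(\pi)$, $a=a_0+\lambda$ and $\ell=C\ln(2n/\delta)$, with $\delta=1$ in part (b). Every test below has $\lambda\ge\mathrm{OPT}/8$ and $\epsilon\ge\delta/7$. So for a large constant $C$ this $\ell$ is admissible, and all calls succeed with probability at least $0.99$. A test costs
$$\tilde O\Big(\epsilon^{-2}\sqrt{1+n\nu/(\epsilon\lambda)}\Big)\tag{14}$$
products.

*Part (a).* We maintain a number $\Lambda$ and a certificate of value at most $\Lambda$. Initially $y=(a_0,\dots,a_0)$ and $\Lambda=na_0\le8n\,\mathrm{OPT}$. Run Test$(\Lambda/4,1)$, and if it outputs a certificate, halve $\Lambda$ and repeat. After $O(\log n)$ tests we obtain a primal solution of value at least $\Lambda/8$.

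Now bisect the interval $[\Lambda/8,\Lambda]$ using tests with $\epsilon=\delta/7$. This maintains an interval $[\lambda_-,\lambda_+]$, a primal solution of value at least $\lambda_-/(1+\epsilon)$, and a certificate of value at most $(1+\epsilon)\lambda_+$. After $O(\log(2/\delta))$ tests we have $\lambda_+\le(1+\epsilon)\lambda_-$. The two values are then within a factor $(1+\epsilon)^3\le1+\delta$.

By (13) and (14), the total number of products is
$$\tilde O\big(r+\delta^{-5/2}\sqrt{n/r}\big).$$
Taking $r=\lceil n^{1/3}\delta^{-5/3}\rceil+1$ proves (a).

*Part (b).* For $\alpha<8$, use (a) with $\delta=1$. Otherwise take $r=\lceil(n/\alpha)^{1/3}\rceil+1$ and run only the halving stage, stopping early if $\Lambda\le\alpha r\nu/280$. If we stop early, then $\Lambda\le\alpha\,\mathrm{OPT}$ by (13). If a primal solution appears first, then $\Lambda\le8\,\mathrm{OPT}\le\alpha\,\mathrm{OPT}$.

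Every test that is run has $n\nu/\lambda=O(n/(\alpha r))$. By (14), the total number of products is $\tilde O\big(r+\sqrt{n/(\alpha r)}\big)=\tilde O((n/\alpha)^{1/3})$. ∎
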